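# Monotone Submodular Path Search: An $O(\log k)$-Approximation in $O((mk^2)^{1+\delta}\log\Delta)$ Steps

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study constrained path search with submodular function maximization (CPS-SM), also called submodular orienteering. The input is a directed graph with $m$ edges of nonnegative integer length, two endpoints, a length limit $\Delta$, and a value oracle for a normalized monotone submodular function on the nodes. Let $k$ be a given bound on the number of nodes that account for the optimal score, such as the number of nodes on an optimal path or the number of query keywords. For every fixed $\delta>0$, we give a deterministic $O(\log k)$-approximation that obeys the length limit exactly and uses $O((mk^2)^{1+\delta}\log\Delta)$ steps and oracle calls. This is the best ratio known in polynomial time, and it previously required a polynomial of high degree in the size of the graph. Our algorithm is a label search with dominance pruning. It explores labels in nested bundles, and it lets a bundle prune others only after the bundle has covered enough new search states. As a consequence, rooted group Steiner tree with $g$ groups and polynomially bounded integer costs has a deterministic $O(\log^2 g)$-approximation in time $m^{1+\delta}g^{O(1)}$. The hidden constants depend on $\delta$ and are large.**

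## I. Introduction

Many route queries ask for a path that collects as much as possible within a length limit, where repeated finds are worth less than new ones. A visitor wants to see different kinds of places, and a sensing robot wants measurements that do not duplicate each other. Such queries maximize a monotone submodular function of the visited nodes. Chekuri and Pál [2] introduced the problem, and Chen et al. [1] studied it under the name CPS-SM on networks with millions of nodes.

At that scale the natural method is a label search. It extends partial paths edge by edge and discards those that other partial paths dominate. Submodularity makes it hard to decide what can be discarded.

**Example 1.** *Suppose the score is the number of distinct keywords on a path. Two partial paths collect the same ten keywords, separate, and meet again. While apart, the first collects "park" and the second collects "museum". Neither is better for every continuation. Keeping only one of them loses at most one keyword, because they differ only in their last find. If they had separated at the source, the loss could be eleven keywords.*

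Chen et al. [1] prune with a rule that loses a factor $\alpha>1$ per use. On paths with $c$ intermediate nodes they prove the ratio $\alpha^c$, and their number of labels can be exponential. Their polynomial-time variant has no guarantee. Belgi and Nutov [5] recently obtained the ratio $O(\log k)$ in polynomial time, where $k$ nodes suffice to account for the optimal score. They note that their running time has a large exponent. This leaves open the question that motivates [1]: can a search have such a guarantee while doing little work per edge of the network?

We show that it can. For every fixed $\delta>0$, our algorithm RBS (Ranked Bundle Search) has ratio $O(\log k)$ and takes $O((mk^2)^{1+\delta}\log\Delta)$ steps on any directed graph with nonnegative integer lengths. The dependence on the network is thus almost linear. In a keyword query, $k$ is at most the number of keywords, however many edges the path has.

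As in Example 1, we charge each pruning step for the suffix on which the two labels differ. The difficulty is to keep few labels while bounding the total charge along *every* sequence of extensions and replacements. To do so, RBS gives up the global shortest-first order. It groups labels with a common past into nested bundles, and gives each bundle a rank that limits how much it may explore. A bundle that exceeds its limit is promoted, and the search states it covered can then be used to prune its peers.

These promotions bound both the work and the loss. Promoted peers cover disjoint sets of states, which bounds the work. A pruned label is replaced by one in a promoted bundle, and ranks are bounded, which bounds the charge.

**Contributions.** i) We give a deterministic $O(\log k)$-approximation for monotone CPS-SM whose running time is almost linear in $m$ and almost quadratic in $k$ (Theorem 1). ii) We introduce ranked bundles as a way to schedule dominance pruning. iii) We derive fast algorithms for the two query types of [1] and for rooted group Steiner tree. The results are worst-case bounds, and we report no experiments.

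## II. Related Work

For additive path costs, the constrained shortest path problem has classical approximation schemes [10] and a recent near-linear-time approximation algorithm [11]. These methods summarize a partial path by a few numbers. With a submodular objective, the value of a continuation depends on the whole set of nodes already visited.

The recursive greedy algorithm [2] gives a logarithmic ratio for CPS-SM in quasi-polynomial time. In polynomial time, Rohwedder and Zenklusen [3] obtained $O(n^\varepsilon)$ on graphs with $n$ nodes, Rohwedder [4] obtained $2^{O(\sqrt{\log n\log\log n})}$, and Belgi and Nutov [5] obtained $O(\log k)$. Methods aimed at practical use include weighted A* search [7], cost-benefit greedy selection [8], decision diagrams [9], and the dominance algorithms of [1]. None of them is known to combine polynomial time with a polylogarithmic ratio under the given length limit.

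Our closest predecessor is [5], and Section IV adapts its framework. Belgi and Nutov collect reward in equal credits, record the credits as a word, and pay for exchanging words by the length of the differing suffix. They attribute such exchanges to Hajiaghayi and Yun. Our treatment of the length limit also follows [4], [5], which use the excess of a path, a notion from [14].

The new part is the search in Sections V and VI, which takes the place of the history search in [5, Lemma 6]. Paying for growth with disjoint regions is in the spirit of sparse partitions [12]. Letting logarithms of region sizes telescope across scales is in the spirit of tree embeddings [13]. The proof of Theorem 1 is self-contained.

## III. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $m\ge|\mathcal V|$ edges. Each edge has a nonnegative integer length $b(u,v)$. An undirected edge is treated as two directed edges. Paths may repeat nodes and edges. The function $f:2^{\mathcal V}\to\mathbb R_{\ge0}$ is monotone and submodular, with $f(\emptyset)=0$.

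**Definition 1. CPS-SM.** *The budget score $BS(P)$ of a path $P$ is its total length. Its objective score $OS(P)$ is the value of $f$ on its set of nodes. For a query $\langle v_s,v_t,\Delta\rangle$ with integer $\Delta$, a path is feasible if it runs from $v_s$ to $v_t$ and $BS(P)\le\Delta$. The goal is a feasible path of maximum objective score. We denote this score by $\mathrm{OPT}$.*

**Definition 2. Witness Optimum.** *For an integer $k\ge2$, $\mathrm{OPT}_k$ is the largest value $f(Y)$ of a set $Y$ of at most $k$ nodes that lie on one feasible path.*

We have $\mathrm{OPT}_k=\mathrm{OPT}$ if some optimal path has at most $k$ distinct nodes. The same holds if $f$ counts covered keywords out of at most $k$.

A *step* is an arithmetic operation, a memory access, or an oracle call. For fixed $\delta$, every queried set has $O(k)$ nodes and is passed as a stored list. Logarithms in asymptotic bounds are taken to be at least 1.

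**Theorem 1.** *Fix $\delta\in(0,1]$. There is a deterministic algorithm that, given a CPS-SM query as above and an integer $k\ge2$, either reports correctly that no feasible path exists or returns a feasible path $P$ with*
$$OS(P)\ge \mathrm{OPT}_k/O(\log k).$$
*It takes $O((mk^2)^{1+\delta}\log\Delta)$ steps. The hidden constants depend only on $\delta$.*

*With another choice of parameters, the ratio is $O(\delta^{-1}\log k)$ and the number of steps is $m^{1+\delta}k^{O(1/\delta)}\log\Delta$, with absolute constants.*

## IV. Suffix Dominance

This section reduces CPS-SM to a question about pruning labels.

### A. From the Length Limit to Excess

Let $d$ denote shortest-path distance. Two runs of Dijkstra's algorithm give all values $d(v_s,v)$ and $d(v,v_t)$. Define the *slack* of a node and the *excess* of an edge by
$$\operatorname{slack}(v)=\Delta+\tfrac12-d(v_s,v)-d(v,v_t),\qquad e(u,v)=b(u,v)+d(v_s,u)-d(v_s,v).$$
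For $\sigma>0$, let $H_\sigma$ be the subgraph induced by the nodes of slack at least $\sigma$. Its edges have nonnegative excess. The excess of a path is the sum over its edges.

The query has two *orientations*: the given one, and the one obtained by reversing all edges and swapping $v_s$ with $v_t$. Slacks are the same in both.

**Lemma 1.** *Suppose a feasible path exists.*

*(a) The nodes of any path in $H_\sigma$ of excess at most $3\sigma$ can be covered by three feasible paths.*

*(b) For some orientation and some $\sigma\in\{\frac12,1,2,4,\dots\}$ with $\sigma\le\Delta+\frac12$, the graph $H_\sigma$ has a path from the source, of excess at most $2\sigma$, that contains a set $Y$ with $|Y|\le k$ and $f(Y)\ge\mathrm{OPT}_k/2$.*

**Proof.** (a) Cut the path greedily into maximal pieces of excess at most $\sigma$, dropping the edge between consecutive pieces. Each piece but the last has excess above $\sigma$ when its dropped edge is included. Hence there are at most three pieces.

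Extend a piece from $p$ to $q$ by shortest paths from $v_s$ to $p$ and from $q$ to $v_t$. The length is at most $\sigma+d(v_s,q)+d(q,v_t)\le\Delta+\frac12$. It is an integer, so it is at most $\Delta$.

(b) Take a feasible path and a set attaining $\mathrm{OPT}_k$. Split the path at a node $z$ of minimum slack $\sigma^*\ge\frac12$. By subadditivity, the nodes of the set on one of the two parts have value at least $\mathrm{OPT}_k/2$. Choose the orientation in which this part comes first. Its length is at most $\Delta-d(z,v_t)$, so its excess is at most $\sigma^*$. Choose $\sigma$ with $\sigma\le\sigma^*<2\sigma$. ■

Fix an orientation and a value $\sigma$ for which $H_\sigma$ contains the source. We may assume that $H_\sigma$ has $O(m)$ nodes and out-degree at most two. To achieve this, replace each node by a chain of copies joined by edges of excess zero. Incoming edges enter the first copy, and each copy gets at most one of the outgoing edges. In evaluating $f$, a copy counts as its original.

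### B. Labels

Fix positive integers $N,\Lambda$ and a real number $\tau>0$.

**Definition 3. Node Label.** *A label $\lambda=\langle v,w,\ell\rangle$ represents a path of excess $\ell\le3\sigma$ from $v_s$ to $v$ in $H_\sigma$. The word $w$ is a sequence of nodes of this path, possibly with repetitions. Its length $|w|$ is the layer of the label.*

We identify a word with its set of letters when evaluating $f$. The initial label is $\langle v_s,\text{empty word},0\rangle$. *Expanding* a label $\langle v,w,\ell\rangle$ in a layer below $N$ generates its children as follows.

- If $f(w\cup\{v\})\ge(|w|+1)\tau$, the only child is $\langle v,wv,\ell\rangle$. We call this a *credit*.
- Otherwise there is a child $\langle v',w,\ell+e(v,v')\rangle$ for each edge $(v,v')$ with $\ell+e(v,v')\le3\sigma$. We call these *moves*.

Each label points to its parent, so its path can be recovered. Every prefix $p$ of a generated word satisfies
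$$f(p)\ge|p|\tau.\tag{1}$$

Let $\eta=\sigma/(\Lambda N)$. The *state* of a label is $(v,|w|,\lfloor\ell/\eta\rfloor)$. The number of possible states is
$$M=O(m\Lambda N^2).\tag{2}$$

**Definition 4. Suffix $D$-Dominance.** *For $D\ge1$, a label $D$-dominates another label if they have the same state and their words differ only within the last $D$ positions.*

A search may *replace* an unexpanded label by an expanded label in two ways. A *merge* uses a label with the same node, the same word and no larger excess. It has cost 0. A *dominance step* uses a $D$-dominating label and has cost $D$. A replaced label is simply discarded. Costs appear only in the analysis.

**Definition 5. Chain.** *A chain is a finite sequence of labels that starts with the initial label, in which each later label is a child or the replacement of the preceding one. Its cost is the total cost of its replacements.*

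The next lemma shows that the losses of the dominance steps add up along a chain.

**Lemma 2.** *Suppose that every generated label below layer $N$ is expanded or replaced, and that every chain has cost at most $\Lambda N$. Let $Q$ be a path from $v_s$ in $H_\sigma$ of excess at most $2\sigma$. If $Q$ contains a set $Y$ with $|Y|\le N$ and $f(Y)\ge(\Lambda+2)N\tau$, then a label in layer $N$ is generated.*

**Proof.** Suppose that no such label is generated. We build a chain that follows $Q$. At a replaced label, go to its replacement. At an expanded label, take the credit if there is one, and otherwise move along the next edge of $Q$.

There are at most $\Lambda N$ dominance steps, and each raises the excess by less than $\eta$. The excess therefore stays at most $2\sigma+\Lambda N\eta=3\sigma$, and the required move always exists. There are fewer than $N$ credits, and each replacement leads to an expanded label. Hence the chain reaches the end of $Q$, and at every position of $Q$ it contains an expanded label without a credit.

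List $Y$ as $y_1,y_2,\dots$ in order of first occurrence on $Q$. Let $w_r$ be the word of the expanded label without a credit at that occurrence of $y_r$, and let $S_r=w_r\cup\{y_r\}$. Then $f(S_r)<(|w_r|+1)\tau$.

Let $w_0$ be empty, and let $p_r$ be the longest common prefix of $w_{r-1}$ and $w_r$. Its letters lie in both $S_r$ and $S_1\cup\dots\cup S_{r-1}$. Monotonicity, submodularity and (1) give
$$f(Y)\le f\Big(\bigcup_r S_r\Big)\le\sum_r\big(f(S_r)-f(p_r)\big)<\tau\sum_r\big(1+|w_r|-|p_r|\big).$$

Between $w_{r-1}$ and $w_r$, count the letters of the current word beyond its common prefix with $w_{r-1}$. A credit raises this count by at most 1, and a dominance step raises it by at most its cost. Moves and merges leave it unchanged. Thus $\sum_r(|w_r|-|p_r|)\le N+\Lambda N$. It follows that $f(Y)<(\Lambda+2)N\tau$, a contradiction. ■

It remains to meet the hypotheses of Lemma 2 with $\Lambda=O(\log N)$ and with little more than $M$ work.

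## V. Algorithm RBS

The algorithm has integer parameters $B\ge2$ and $\kappa\ge3$. Set
$$L=\lceil\log_Bk\rceil,\quad N=B^L,\quad U=(\kappa+8)L,\quad \Lambda=8B^2U,\quad x=18\big\lceil M^{1/(\kappa L)}\big\rceil.$$
For $0\le i\le L$, a *level-$i$ block* consists of $B^i$ consecutive layers, the first of which is a multiple of $B^i$.

**Definition 6. Ranked Bundle.** *A level-0 bundle is a set of labels with the same word. For $i\ge1$, a level-$i$ bundle is a set of level-$(i-1)$ bundles, called its members, whose labels lie in one level-$i$ block. Each bundle has an integer rank $u\ge0$ and an allowance $A(u)$, where*
$$A(0)=0,\qquad A(u)=x^u\quad(u\ge1).$$

Empty bundles are deleted as soon as they arise. RBS places the initial label in nested bundles of levels $0,\dots,L$. The outermost bundle has rank $U$ and the others have rank 0. It then calls the recursive procedure Run on the outermost bundle.

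A call on a level-$i$ bundle is a *level-$i$ run*. Its rank is the rank of the bundle when the call starts. A label is *visited* when a level-0 run removes it from its queue. At that moment one run of each level is active.

**Definition 7. Profile, Cell and Territory.** *The profile of a visit is the list $(u_0,\dots,u_L)$ of ranks of the active runs. Its level-$i$ cell consists of the state of the label together with $(u_0,\dots,u_i)$. The territory $T$ of a level-$i$ run is the set of level-$i$ cells of the expansions made so far during the run. Each cell points to one label expanded there.*

**Definition 8. Full Run.** *A level-$i$ run of rank $u$ is full once*
$$|T|>A(u)/x^{8i}.\tag{3}$$
*Its final rank is $u+8$ if it ends full, and $u$ otherwise. Its final allowance is the allowance of its final rank.*

Each run of positive level keeps a *table*, which is the union of the territories of its completed full child runs. A level-$i$ run returns two things. The first is a level-$i$ bundle holding the labels of its block that still await treatment. The second is a list of level-$i$ bundles holding the labels that reached the next block.

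**Algorithm 1: Run$(X)$ for a level-0 bundle $X$**

```
1  queue ← labels of X;  Rest ← ∅;  Exit ← ∅
2  while queue is not empty do
3      remove a label λ of least excess; record the current profile in λ
4      if this run has expanded a label at the node of λ then
5          replace λ by that label                          (merge)
6      else if some active run is full, or for some i < L the level-i
               cell of λ is in the table of the active level-(i+1) run then
7          add λ to Rest                                    (postpone)
8      else
9          expand λ; update the territories of all active runs
10         put children obtained by moves into queue
11         put a child obtained by a credit into Exit,
               as a one-label level-0 bundle of rank 0
12 return (Rest as a bundle with the final rank of this run, Exit)
```

**Algorithm 2: Run$(X)$ for a level-$i$ bundle $X$, $i\ge1$**

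```
1  queue ← members of X;  table ← ∅;  Rest ← ∅;  Exit ← ∅
2  while queue is not empty do
3      remove any bundle Z;  (Z', E) ← Run(Z)
4      if the run on Z ended full then
5          add its territory to table; put Z' into queue    (promote)
6      else
7          replace each label of Z' whose last recorded level-(i−1) cell
               is in table by the label stored there        (dominance)
8          add what remains of Z' to Rest
9      if the block of Z is not the last one within the block of X then
10         put the bundles of E into queue
11     else
12         add to Exit the level-i bundle whose members are those of E
               and whose rank is the final rank of the run on Z
13 lower by 1, but not below 0, the rank of every bundle in Rest or Exit
       and of every bundle nested inside them
14 return (Rest as a bundle with the final rank of this run, Exit)
```

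RBS *succeeds* if the outermost run returns a nonempty Exit list. This happens exactly when a label in layer $N$ is generated.

Three features of the procedure drive the analysis. First, a cell includes all lower ranks, so a dominance step preserves the whole profile. Second, line 12 lets a new bundle inherit the rank of a run one level below, so ranks need not be earned afresh in each block. Third, line 13 keeps the total allowance of the members of a bundle below its own allowance.

The merges in Algorithm 1 are valid, because all labels in the queue have the same word and are removed in nondecreasing order of excess. We call a replacement made through a level-$i$ cell a *level-$i$ dominance step*. It is performed by a level-$(i+1)$ run.

**Lemma 3.** *In a level-$i$ dominance step, the replacement $2B^{i+1}$-dominates the replaced label.*

**Proof.** Let $\theta_i=1+B+\dots+B^{i-1}\le B^i$, with $\theta_0=0$. We claim that, for a level-$i$ bundle whose block starts at layer $t$, all words in the bundle agree in their first $\max\{0,t-\theta_i\}$ letters.

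The claim holds for the initial bundles and for level-0 bundles. Expansion only appends letters. So the same agreement holds among all labels generated in a run on the bundle, and in the bundle Rest that the run returns.

The only other bundles are made in line 12. The labels of such a bundle come from one level-$(i-1)$ run whose block starts at $t-B^{i-1}$. They agree in their first $\max\{0,t-B^{i-1}-\theta_{i-1}\}=\max\{0,t-\theta_i\}$ letters. This proves the claim.

The two labels of a level-$i$ dominance step have the same state and belong to the same level-$(i+1)$ run. Their words can therefore differ only in the last $B^{i+1}+\theta_{i+1}\le2B^{i+1}$ positions. ■

## VI. Analysis of RBS

### A. The Number of Labels

Call every level-0 bundle *balanced*. A bundle of positive level and rank $u$ is balanced if its members are balanced and their allowances sum to at most $A(u)/2$. The initial bundle is balanced.

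Lowering all ranks in a balanced bundle as in line 13 keeps it balanced. Indeed, every allowance is divided by at least $x$, and the allowance of a rank $u\ge2$ is divided by exactly $x$. A balanced bundle of rank at most 1 has only members of rank 0.

**Lemma 4.** *Consider a run of rank $u$ on a balanced bundle. The run terminates, and if $A^+$ is its final allowance, the following hold.*

*(a) Its child runs are on balanced bundles, and their final allowances sum to at most $9A^+$.*

*(b) Every child run that starts while the run is not full has rank at most $u$.*

*(c) All returned bundles are balanced, and the allowances of the bundles in the Exit list sum to at most $A^+/2$.*

**Proof.** We use induction on the level $i$. A level-0 run expands each node at most once, has no child runs, and returns an Exit list of total allowance 0. Let $i\ge1$, and let $T$ be the territory of the run. By induction, every queued bundle is balanced.

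*Disjointness.* No child run expands a label whose cell is in the table. So the full child runs have pairwise disjoint, nonempty territories. Appending $u$ to a cell maps their union injectively into $T$.

Nothing more is expanded in the run once it is full, so $T$ is bounded and there are finitely many full child runs. Every other child run adds only finitely many bundles to the queue, all in a later block. Hence the run terminates.

*Promotions.* Let a full child run have rank $u'$ and territory $T'$. By (3) and $|T'|\ge1$,
$$A(u'+8)\le x^8\max\{A(u'),1\}\le x^{8i}|T'|.$$
As long as the run is not full, the final allowances of its completed full child runs therefore sum to at most
$$x^{8i}|T|\le A(u).\tag{4}$$

During this period every queued bundle has allowance at most $A(u)$. For the original members this follows from balance, and for promoted bundles it follows from (4). A bundle queued in line 10 has at most half the final allowance of a child run, by (c) for that child. This proves (b).

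If the run becomes full, the child run active at that moment has rank at most $u$. Its final allowance is at most $A(u+8)=A^+$. Later child runs have empty territories and are not full. Thus the sum $P$ of the final allowances of all full child runs satisfies $P\le2A^+$.

*Totals.* Let $F$ be the sum of the final allowances of all child runs. The bundles queued in lines 1, 5 and 10 have total allowance at most $A(u)/2$, $P$ and $F/2$, respectively. A child run that is not full keeps its allowance, and the full ones contribute $P$ to $F$. Hence
$$F\le\big(A(u)/2+P+F/2\big)+P.$$
This gives $F\le A(u)+4P\le9A^+$, proving (a).

Before line 13, the bundles in Rest have total allowance at most $F$, and so do those in Exit. They are all balanced by (c) for the child runs. Line 13 preserves their balance and reduces each total to at most $9A^+/x\le A^+/2$. This proves (c). ■

**Lemma 5.** *RBS has the following properties.*

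*(a) Every expansion has a profile with $u_0\le u_1\le\dots\le u_L=U$. No rank ever exceeds $U+8$.*

*(b) Every generated label below layer $N$ is expanded or replaced.*

*(c) At most $9^Lx^U$ labels are expanded.*

**Proof.** (a) No active run is full just before an expansion, so Lemma 4(b) applies at every level. Ranks increase only through full runs. A full run contains an expansion, and so has rank at most $U$.

(b) By (a), the territory of the outermost run has size at most
$$M\binom{U+L}{L}\le M\,2^{(\kappa+9)L}\le M\,18^{\kappa L}\le x^{\kappa L}=A(U)/x^{8L}.$$
So the outermost run is never full.

Consider a postponed label. By line 6 of Algorithm 1, there is a level $i<L$ such that the active level-$i$ run ends full or the label's level-$i$ cell is in the parent's table. The label travels upward in Rest until the lowest such level. There it is either queued again or replaced. Hence the outermost run ends with Rest empty. Its Exit list contains only labels in layer $N$, so every other label has been expanded or replaced.

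(c) The outermost run has final allowance $x^U$. By Lemma 4(a), the final allowances of all level-0 runs sum to at most $9^Lx^U$. The expansions in a level-0 run have distinct cells. If its rank is $u$, their number is at most $A(u)$ when the run is not full, and is $A(u)+1\le A(u+8)$ when it is full. In both cases it is at most the final allowance. ■

### B. The Cost of Dominance

**Lemma 6.** *Every chain of RBS has cost at most $\Lambda N$.*

**Proof.** We may omit a last label in layer $N$, since doing so does not change the cost. List the visits of the labels of the chain in order. For a label entered as a replacement, list only the visit at which it is expanded. Consecutive visits are related in one of three ways.

1. *A move, a merge or a dominance step.* The layer and the profile are unchanged. For a move or a merge, both visits occur in one level-0 run. For a level-$i$ dominance step, the cell fixes $u_0,\dots,u_i$, and the higher runs are shared.

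2. *A level-$i$ promotion, with $i<L$.* A postponed label is returned through levels $0,\dots,i$, and is queued again because the level-$i$ run ended full. Then $u_i$ rises by 8, each $u_{i'}$ with $i'<i$ falls by at most $i-i'$, and the higher ranks are unchanged.

3. *A credit from layer $j$ to layer $j+1$.* Its *level* is the largest $h<L$ such that $B^h$ divides $j+1$. The new label is returned in Exit through levels $0,\dots,h$. By lines 12 and 13 of Algorithm 2, its first profile $u'$ satisfies
$$u'_0=0,\qquad u'_i\ge u_{i-1}-(h-i+1)\quad(1\le i\le h),\qquad u'_i=u_i\quad(i>h).$$

*A potential.* For a layer $j<N$ and $0\le i\le L$, define
$$\Omega_i(j)=(j\bmod B^i)+B^{i-1},\qquad \omega_i(j)=\Omega_i(j)-\Omega_{i-1}(j),$$
where $\Omega_{-1}(j)=0$. Then $\omega_i(j)\ge B^{i-1}/2$ and $\Omega_i(j)\le\frac32B^i$. The potential of a visit in layer $j$ is
$$\Psi=\sum_{i=0}^L\omega_i(j)\,u_i.$$
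By Lemma 5(a), $0\le\Psi\le2N(U+8)$. Steps of the first kind leave $\Psi$ unchanged.

*Promotions raise the potential.* A level-$i$ promotion raises $\Psi$ by at least
$$8\omega_i-\sum_{i'<i}(i-i')\omega_{i'}=8\omega_i-\sum_{i'<i}\Omega_{i'}\ge4B^{i-1}-3B^{i-1}=B^{i-1}.\tag{5}$$

*Credits lower it only slightly.* Consider a credit of level $h$. It starts at an expansion, so its old profile $u$ is nondecreasing. The shifted profile
$$u^*=(0,u_0,\dots,u_{h-1},u_{h+1},\dots,u_L)$$
is then nondecreasing too.

The old potential is the integral of the step function $\phi$ that equals $u_i$ on $(\Omega_{i-1}(j),\Omega_i(j)]$. Define $\phi^*$ in the same way from $u^*$ and $j+1$. Its domain is longer by one. We claim that $\phi^*(s+1)\ge\phi(s)$. Let $s\in(\Omega_{i-1}(j),\Omega_i(j)]$.

- If $i\le h$, then $s+1>\Omega_{i-1}(j)+1\ge B^{i-1}=\Omega_i(j+1)$. Hence $\phi^*(s+1)\ge u^*_{i+1}\ge u_i$.
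- If $i>h$, then $s+1>\Omega_{i-1}(j)+1\ge\Omega_{i-1}(j+1)$. Hence $\phi^*(s+1)\ge u^*_i=u_i$.

So the integral of $\phi^*$ is at least the old potential. Passing from $u^*$ to the actual profile $u'$ loses at most
$$\sum_{i=1}^h(h-i+1)\,\omega_i(j+1)\le\sum_{i=0}^h\Omega_i(j+1)\le2B^{h-1}.$$
The chain has at most $N/B^h$ credits of level $h$. All credits together therefore lower $\Psi$ by at most $NL$. If $p_i$ is the number of level-$i$ promotions, then (5) gives
$$\sum_{i<L}p_iB^{i-1}\le2N(U+8)+NL.\tag{6}$$

*Promotions pay for dominance.* A level-$i$ dominance step leads to a visit inside a level-$i$ run that ends full. Every label that this run returns in Rest is promoted. The later visits of the chain thus stay inside this run until a level-$i$ promotion occurs or the chain leaves the level-$i$ block. No further level-$i$ dominance step occurs before then.

There are $N/B^i$ level-$i$ blocks, so the chain has at most $p_i+N/B^i$ level-$i$ dominance steps. By Lemma 3 and (6), its cost is at most
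$$\sum_{i<L}2B^{i+1}\Big(p_i+\frac N{B^i}\Big)\le2B^2N(2U+16+2L)\le8B^2UN=\Lambda N.$$
The last inequality uses $U\ge11L$. ■

### C. Complexity Analysis

Each expansion makes one oracle call and generates at most two labels. Between two consecutive visits of the same label there is a promotion, say at level $i$. It raises $\sum_{i'<L}2^{i'}u_{i'}$ by at least
$$8\cdot2^i-\sum_{r\ge1}r\,2^{i-r}=6\cdot2^i.$$
This sum lies between 0 and $2^L(U+8)$, so a label is visited $O(2^LU)$ times.

We store territories, tables and level-0 queues in balanced search trees. Each visit accounts for $O(L)$ tree operations on keys of length $O(L)$. A label takes part in at most $L+1$ returns before its next visit, and each return needs $O(L)$ rank updates per label. Every run contains a visit. Finally, $x^U\le36^UM^{1+8/\kappa}$. By Lemma 5(c), one execution of RBS therefore takes
$$2^{O(\kappa L)}\,M^{1+8/\kappa}\log M\tag{7}$$
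steps, where the constant in the exponent is absolute.

**Proof of Theorem 1.** If $d(v_s,v_t)>\Delta$, report that no feasible path exists. Otherwise, let $\mu$ be the largest value $f(\{v\})$ of a node of positive slack. Then $\mu\le\mathrm{OPT}_k\le k\mu$. If $\mu=0$, return a shortest path.

If $\mu>0$, execute RBS for both orientations, for every $\sigma$ listed in Lemma 1(b), and for every $W\in\{\mu/2,\mu,2\mu,\dots\}$ with $W\le k\mu$. In each execution, set
$$\tau=\frac{W}{(\Lambda+2)N}.$$
When an execution succeeds, take one label in layer $N$ and cover its path by three feasible paths using Lemma 1(a). Score each of the three by the value of the letters of the word that lie on it. Return the best path over all executions, undoing any reversal.

Consider the orientation, the value $\sigma$ and the set $Y$ from Lemma 1(b), and the guess with $W\le f(Y)<2W$. Lemmas 5(b) and 6 verify the hypotheses of Lemma 2, so this execution succeeds. By (1) and subadditivity, one of its three paths has score at least
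$$\frac{N\tau}{3}=\frac{W}{3(\Lambda+2)}\ge\frac{\mathrm{OPT}_k}{12(\Lambda+2)}.$$
The ratio is thus $O(B^2\kappa L)$, and there are $O(\log k\log\Delta)$ executions.

Set $\kappa=\lceil16/\delta\rceil$. For the first statement, choose $B=2^{O(1/\delta^2)}$ large enough that the factor $2^{O(\kappa L)}$ in (7) is at most $N^{\delta/2}$. For fixed $\delta$ we have $N\le Bk=O(k)$ and $\Lambda=O(\log k)$, and (2) gives $M=O(mk^2\log k)$. The total number of steps is $O((mk^2)^{1+\delta}\log\Delta)$.

For the second statement, choose $B=2$. Then $\Lambda=O(\delta^{-1}\log k)$ and $2^{O(\kappa L)}=k^{O(1/\delta)}$. ■

## VII. Applications

Throughout this section, $\delta\in(0,1]$ is fixed and lengths are nonnegative integers.

### A. Most Influential Path Query

In this query from [1], the score is the expected number of users met along the path, which is monotone submodular. Suppose feasible paths have at most $c$ intermediate nodes. Taking $k=c+2$ in Theorem 1 gives the following.

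**Corollary 1.** *If feasible paths have at most $c$ intermediate nodes, monotone CPS-SM has a deterministic $O(\log c)$-approximation in $O((m(c+2)^2)^{1+\delta}\log\Delta)$ steps.*

### B. Most Diversified Path Query

Here the score is the number of keywords covered out of $K\ge2$ query keywords. One node per covered keyword accounts for the whole score, so $\mathrm{OPT}_K=\mathrm{OPT}$. If each word stores the keywords it covers, an expansion takes $O(K)$ time.

**Corollary 2.** *The most diversified path query with $K$ keywords has a deterministic $O(\log K)$-approximation in time $O(m^{1+\delta}K^{3+2\delta}\log\Delta)$, including the evaluation of the objective.*

### C. Group Steiner Tree

The input is an undirected graph with nonnegative integer edge costs at most $C$, a root, and $g\ge2$ groups of nodes. The goal is a cheapest tree that contains the root and meets every group. Belgi and Nutov [5] obtain the ratio $O(\log^2g)$ in polynomial time. The standard reduction of [2] now gives this ratio much faster.

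**Corollary 3.** *Rooted group Steiner tree has a deterministic $O(\log^2g)$-approximation in time $O(m^{1+\delta}g^{3+2\delta}\log(gmC))$.*

**Proof.** Let $C^*$ be the optimal cost, and let $R$ be the largest distance from the root to a group. Then $R\le C^*\le gR$. If $R=0$, shortest paths give a solution of cost zero. Otherwise, one of $O(\log g)$ doubling guesses gives a limit $\Delta$ with $2C^*\le\Delta\le4C^*$.

Apply Theorem 1 with $\delta/2$, with $k=g$, and with both endpoints at the root. Let $f$ count the groups met among those not yet covered, and let $\rho=O(\log g)$ be the ratio. A tour of the optimal tree is feasible and meets every group. So each call covers at least a $1/\rho$ fraction of the remaining groups, and $O(\rho\log g)$ calls cover them all.

A spanning tree of the union of the paths costs $O(\log^2g)\,C^*$. We abandon a guess that has not finished after this many calls, and return the cheapest tree found. The objective is evaluated as in Corollary 2. ■

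Halperin and Krauthgamer [6] show that, for every fixed $\varepsilon>0$, group Steiner tree has no polynomial-time $O(\log^{2-\varepsilon}g)$-approximation unless NP has quasi-polynomial-time Las Vegas algorithms. By the reduction above, the same assumption excludes a polynomial-time ratio of $O(\log^{1-\varepsilon}k)$ in Theorem 1.

## VIII. Conclusion

For monotone submodular objectives on directed graphs with nonnegative integer lengths, dominance pruning attains the ratio $O(\log k)$ in $O((mk^2)^{1+\delta}\log\Delta)$ steps, for every fixed $\delta>0$. The best known polynomial-time ratio is therefore available with an almost linear dependence on the network size. The gain comes from the order of the search and from the rule that decides which labels may prune others.

Two limitations remain. The factor $k^{2+2\delta}$ is significant when many nodes contribute to the optimum, and the constants are too large to suggest a direct implementation. It is open whether the same ratio is possible in time $m^{1+\delta}$ for all $k$.

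## References

[1] X. Chen, X. Cao, Y. Zeng, Y. Fang, S. Wang, X. Lin, and L. Feng, "Constrained path search with submodular function maximization," in *ICDE*, 2022.

[2] C. Chekuri and M. Pál, "A recursive greedy algorithm for walks in directed graphs," in *FOCS*, 2005, pp. 245–253.

[3] L. Rohwedder and R. Zenklusen, "Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering," arXiv:2609.15539, 2026.

[4] L. Rohwedder, "Approximating submodular orienteering via rooted subgraph decomposition," arXiv:2611.03212, 2026.

[5] A. Belgi and Z. Nutov, "Group Steiner tree and directed submodular orienteering," arXiv:2612.31745, 2026.

[6] E. Halperin and R. Krauthgamer, "Polylogarithmic inapproximability," in *STOC*, 2003.

[7] Y. Zeng, X. Chen, X. Cao, S. Qin, M. Cavazza, and Y. Xiang, "Optimal route search with the coverage of users' preferences," in *IJCAI*, 2015, pp. 2118–2124.

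[8] H. Zhang and Y. Vorobeychik, "Submodular optimization with routing constraints," in *AAAI*, 2016, pp. 819–825.

[9] S. Sakaue, M. Nishino, and N. Yasuda, "Submodular function maximization over graphs via zero-suppressed binary decision diagrams," in *AAAI*, 2018, pp. 1422–1430.

[10] R. Hassin, "Approximation schemes for the restricted shortest path problem," *Mathematics of Operations Research*, vol. 17, no. 1, pp. 36–42, 1992.

[11] V. Ashvinkumar, "A deterministic near-linear time approximation algorithm for restricted shortest paths in directed graphs," arXiv:2610.18337, 2026.

[12] B. Awerbuch and D. Peleg, "Sparse partitions," in *FOCS*, 1990.

[13] J. Fakcharoenphol, S. Rao, and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," in *STOC*, 2003.

[14] A. Blum, S. Chawla, D. R. Karger, T. Lane, A. Meyerson, and M. Minkoff, "Approximation algorithms for orienteering and discounted-reward TSP," *SIAM Journal on Computing*, vol. 37, no. 2, pp. 653–670, 2007.
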